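\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\deff}{d_{\mathrm{eff}}}
\newcommand{\ds}{d_\star}
\newcommand{\hg}{\mathsf{g}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\last}{last}
\DeclareMathOperator{\spn}{span}

\title{The Memory--Regret Trade-off of\\ Second-Order Kernel Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
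\maketitle

\begin{abstract}
Second-order methods for \emph{kernel online convex optimization} (KOCO) have regret governed by the effective dimension of the data, and several sketches have been designed to keep this regret with less memory. We determine the best trade-off that any method can offer. Consider the Gaussian kernel on $D$-dimensional inputs, the squared loss, and an oblivious adversary whose kernel matrix has eigenvalues decaying as $j^{-p}$, with $p>1$. For $D\ge\log^2T$ and $M\ge D^2$ bits of memory, the minimax regret is
\[
T^{1/(1+p)}+\sqrt T\,(D/M)^{(p-1)/2}+T/M^{p}
\]
up to a factor $T^{o(1)}$. The three terms are the statistical limit, the price of forgetting curvature, and the price of forgetting gradients. The upper bound comes from an online Newton step that stores curvature as a dictionary of points and gradients as a random projection. The lower bound holds for all randomized algorithms, whatever they store and however they access the inputs.
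\end{abstract}

\section{Introduction}

In KOCO, a learner receives points $x_1,\dots,x_T$ one at a time and predicts a real number for each. Its regret is its total loss minus that of the best function in the unit ball of a reproducing kernel Hilbert space (RKHS). Exact algorithms remember every point. We ask what regret is possible when only $M$ bits survive from one round to the next.

\textbf{Second-order kernel methods.}
\citet{clv17a} extended the online Newton step (ONS) of \citet{hazan06} to kernels. Their algorithm, KONS, has regret $\cO(\alpha+\deff(\alpha)\log T)$, where $\deff(\alpha)$ is the effective dimension at regularization $\alpha$. If the eigenvalues of the kernel matrix decay as $Tj^{-p}$, this is about
\[
\ds:=T^{1/(1+p)},
\]
compared with $\sqrt T$ for gradient descent. The state of KONS has two parts, a sum of gradients and a curvature matrix. Their sketched variant keeps the first exactly and builds the second from a dictionary of sampled points. In general it gives up one factor in regret for each factor saved in dictionary size. They leave open whether this price is inherent, and whether sketches that drop, merge or create atoms could avoid it.

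\textbf{Projection methods.}
Later work projects the whole problem on a dictionary. PROS-N-KONS \citep{clv17b} restarts whenever the dictionary grows, which multiplies the regret by the dictionary size. PKAWV \citep{jgr19} has near-optimal regret with about $\ds^{2p/(p-1)}$ dictionary points, and NONS-ALD \citep{ll23} with about $\ds^{5+1/p}$. For explicit features, \citet{luo16} sketch the curvature with Frequent Directions, using memory proportional to the feature dimension.

\textbf{Lower bounds.}
\citet{cms15} bound what can be learned from few kernel evaluations or from a low-rank kernel matrix, which leaves other representations unconstrained. Bounds in bits are known for one-pass linear problems \citep{dks19}, noiseless Gaussian regression \citep{ssv19,openai26}, prediction with experts \citep{pr23}, and convex optimization and feasibility \citep{mssv22,blanchard24,mns26,yb26}. They do not determine the regret of a kernel learner.

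\textbf{Contributions.}
Our main result, Thm.~\ref{thm:main}, is the three-term formula of the abstract. It implies that optimal regret takes $\ds\min\{D,\ds\}$ bits, up to $T^{o(1)}$. For $D\le\ds$, this is the space needed to write down $\ds$ inputs.

For the upper bound (Sect.~\ref{sec:alg}), we compress the two parts of KONS by different means and at different resolutions, so that their costs add. For the lower bound (Sect.~\ref{sec:lower}), we move the inputs along nested random walks near many centers at once. A learner that cannot store the current position of these walks has to keep relearning one fixed function. Sect.~\ref{sec:main} shows that the two bounds meet.

\section{Background}

\textbf{Notation.}
We write $[T]=\{1,\dots,T\}$ and $\|a\|_A^2=a\tp Aa$. Logarithms are natural. The letters $C,c$ denote positive absolute constants that may change from line to line, and a subscript shows any other dependence. We write $h(\cdot\mid\cdot)$ for conditional differential entropy and $I(\cdot\,;\cdot)$ for mutual information, and we put $\hg=\frac12\log(2\pi e)$. Throughout, $T$ is sufficiently large and
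\[
\zeta=\exp\sqrt{\log T\log\log T}=T^{o(1)}.
\]

\textbf{Kernels.}
A kernel $\cK$ with $\cK(x,x)\le1$ has features $\phi_t=\varphi(x_t)$ and kernel matrix $\bK=(\phi_s\tp\phi_t)_{s,t\in[T]}$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Its effective dimension and its tails are
\[
\deff(\alpha)=\sum_j\frac{\lambda_j}{\lambda_j+\alpha},\qquad
\Lambda_m=\sum_{j>m}\lambda_j=\min_{\dim V\le m}\sum_{t}\dist(\phi_t,V)^2 .
\]
A sequence has \emph{decay $p>1$} if $\Lambda_m\le Tm^{1-p}$ for all $m\ge1$. Up to constants depending on $p$, this is equivalent to $\lambda_j\le Tj^{-p}$ and to the capacity condition $\deff(\alpha)\le(T/\alpha)^{1/p}$.

\textbf{KOCO with bounded memory.}
The adversary is oblivious, meaning that it fixes all points and losses in advance. In round $t$ the learner sees $x_t$, predicts $\hat y_t$, and receives feedback. For the squared loss $\ell_t(y)=(y-y_t)^2$, the feedback is the label $y_t\in[-1,1]$. Our algorithm needs only $g_t=\ell_t'(\hat y_t)$. The regret against $f$ is
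\[
R_T(f)=\sum_{t=1}^T\big[\ell_t(\hat y_t)-\ell_t(f(x_t))\big].
\]

\begin{definition}
An \emph{$M$-bit learner} carries a state in $\{0,1\}^M$ between rounds. Its prediction is a measurable function of $t$, the state, $x_t$, and a read-only random string. Its next state is a measurable function of these and the feedback.
\end{definition}

Computation within a round is unrestricted, and the learner sees every coordinate of $x_t$. The upper bound holds under the following conditions on the losses.

\begin{assumption}\label{ass:smooth}
On $[-2,2]$, $|\ell_t'|\le1$ and $\ell_t'$ is $\beta$-Lipschitz.
\end{assumption}

\begin{assumption}\label{ass:curv}
There is $\sigma\in(0,1]$ such that, for all $y,y'\in[-2,2]$,
\[
\ell_t(y')\ge\ell_t(y)+\ell_t'(y)(y'-y)+\tfrac\sigma2\,\ell_t'(y)^2(y'-y)^2 .
\]
\end{assumption}

These are the conditions of \citet{clv17a} together with smoothness. After rescaling, they cover the squared, logistic and squared hinge losses.

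\section{Doubly Sketched Online Newton Step}\label{sec:alg}

In this section the features lie in $\R^P$ and can be recomputed from the points. The dimension $P$ enters the memory only through its logarithm. Let $\Pi_1,\Pi_2\in\{\pm n^{-1/2}\}^{n\times P}$ be independent matrices, each with $2n$-wise independent uniform signs. Each is described by a seed of $\cO(n\log(nP))$ bits.

\begin{algorithm}[h]
\caption{Doubly sketched ONS}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Ranks $1\le m\le k\le T$ and a bound $\bar\Lambda\ge\Lambda_m$
\STATE $n=\lceil C(k+\log T)\rceil$, \ $B=\lceil Cm\log T\rceil$, \ $\mu=\bar\Lambda/m+4m/\sigma$, \ $\alpha=\sqrt{\sigma\mu m}$
\STATE Draw $\Pi_1,\Pi_2$. Set $u_1=0$, $\cI=\emptyset$, $Q_0=0$, and write $A_t=\alpha I+\sigma Q_t$
\FOR{$t=1,\dots,T$}
\STATE $\psi_t=(\Pi_1\phi_t,\Pi_2\phi_t)\in\R^{2n}$
\STATE $\theta_t=\arg\min\{\|\theta-u_t\|_{A_{t-1}}:\|\theta\|\le2,\ |\psi_t\tp\theta|\le2\}$
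\STATE Predict $\hat y_t=\psi_t\tp\theta_t$ and observe $g_t$
\STATE $\tau_t=\psi_t\tp(Q_{t-1}+\mu I)^{-1}\psi_t$
\STATE With probability $g_t^2\tau_t$, append $x_t$ to $\cI$ and set $Q_t=Q_{t-1}+\psi_t\psi_t\tp/\tau_t$. Otherwise $Q_t=Q_{t-1}$
\STATE Let $u_{t+1}$ be $\theta_t-g_tA_t^{-1}\psi_t$, rounded with Euclidean error at most $T^{-2}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $\|\psi_t\|>2$, or if the dictionary $\cI$ would exceed $B$ points, Alg.~\ref{alg} aborts and predicts $0$ from then on. Thus $\tau_t\le1$ whenever it is used. The algorithm stores only the seeds, the vector $u_t$ and the ordered list $\cI$. These determine $Q_t$, since the weight of each dictionary point depends only on that point and its predecessors.

Our first lemma provides a comparator in the sketched space. Its predictions are unbiased before truncation to the event $\cE$. This matters because the losses need not have zero gradient at the original comparator.

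\begin{lemma}\label{lem:comp}
Fix $\|w\|\le1$. There are a vector $\theta$ and an event $\cE$, both determined by $\Pi_1,\Pi_2$, with $\mathbb P(\cE)\ge1-T^{-2}$ and the following properties. On $\cE$ we have $\|\theta\|^2\le2$, $\|\psi_t\|^2\le3$ and $|\psi_t\tp\theta|\le2$ for all $t$, and the rank-$m$ tail of $(\psi_t)$ is at most $3\Lambda_m$. Moreover,
\[
\E\Big[\mathbf 1_\cE\sum_t\big(\ell_t(\psi_t\tp\theta)-\ell_t(\phi_t\tp w)\big)\Big]\le3+4\beta\Lambda_k/n .
\]
\end{lemma}

The sampling rule is a variant of online row sampling \citep{cmp16,clv17a} without oversampling. Each insertion doubles a determinant, which controls the dictionary size with no need for a spectral approximation.

\begin{lemma}\label{lem:dict}
Fix $\psi_1,\dots,\psi_T$ of norm at most $2$, and remove the cap $B$. The final dictionary satisfies $\E\,2^{|\cI|}\le\det(I+\mu^{-1}\sum_t\psi_t\psi_t\tp)$.
\end{lemma}

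\begin{theorem}\label{thm:upper}
Alg.~\ref{alg} stores $\cO(m\log T)$ points and $\cO((k+\log T)\log(PT))$ further bits. Under Asm.~\ref{ass:smooth}--\ref{ass:curv}, for every $f$ in the unit ball of the RKHS,
\[
\E R_T(f)\le C_{\sigma,\beta}\Big[\big(m+\sqrt{\bar\Lambda}\big)\log T+\frac{\Lambda_k}{k}\Big].
\]
\end{theorem}

\textbf{Comparison with KONS.}
Fix $\lambda>0$ and take $m=k=\min\{T,\lceil2\deff(\lambda)\rceil\}$. Eigenvalues beyond the $m$-th are at most $\lambda$, so $\Lambda_m\le2\lambda\deff(\lambda)$ and the regret is $\cO((\lambda+m)\log T)$. Every kernel on $b$-bit inputs has features with $P=2^b$. Hence the KONS guarantee is available, up to logarithms, with $\widetilde\cO(b\,\deff)$ bits for every such kernel. With less memory it pays to take $k$ much larger than $m$, because a sketch coordinate is cheaper than a point.

\section{Memory Lower Bounds}\label{sec:lower}

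We consider two regression games with $J$ blocks, and we embed them in a kernel in Sect.~\ref{sec:main}. In both, the label $y_t$ is a fresh random sign with mean $\pi_t$. The expected regret against the predictions $\pi_t$ is then $\sum_t\E(\hat y_t-\pi_t)^2$.

The first game measures the memory needed to hold a model.

\begin{lemma}\label{lem:first}
Let $w$ be uniform on $\{\pm1\}^J$. In each of $N$ rounds, show an independent uniform $c_t\in[J]$ and let $\pi_t=w_{c_t}/(2\sqrt J)$. If $\min\{M,N/(4J)\}\le J/4$, every $M$-bit learner has expected regret at least $N/(8J)$.
\end{lemma}

The second game measures the memory needed to hold curvature. Its model has only $JD$ parameters, but it defeats learners with almost $JD^2$ bits.

\begin{theorem}\label{thm:lower}
Let $D\ge\zeta^3$, $N\le T$ and $0<\kappa\le1/(2\sqrt D)$ satisfy $N\kappa^2\ge\zeta^3JD$. There are a random $w=(w^c)_{c\in[J]}$ with $w^c\in[-1,1]^D$, and an independent random sequence of at most $N$ inputs $(c_t,a_t)$ with $c_t\in[J]$ and $a_t$ a unit vector of $\R^D$, such that the following holds. For $\pi_t=\kappa\,a_t\tp w^{c_t}$, every learner with $M\le JD^2/\zeta^3$ bits has expected regret at least
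\[
\zeta^{-3}\sqrt{N\kappa^2JD}.
\]
\end{theorem}

\textbf{Construction.}
The letters $n$, $k$ and $A$ take new meanings here and in App.~\ref{app:lower}. Let $K=\lceil\zeta\rceil$, and let $L\ge1$ be the largest integer with $K^{2(L-1)}\le N\kappa^2/(\zeta^3JD)$. Put
\[
n=\lfloor D/L\rfloor,\qquad d=Ln,\qquad\delta=1/(KL).
\]
We use only $d$ of the $D$ coordinates, and draw the $w^c$ independently and uniformly from $[-1,1]^d$. A \emph{block} vector or matrix is a family indexed by $c\in[J]$, and products are taken block by block.

Consider a complete $K$-ary tree whose root has level $L$ and whose leaves have level $1$. A node of level $j$ carries a block matrix $A$ with $jn\times d$ blocks, and the root carries the identity. At a node of level $j\ge2$, put $r=(j-1)n$. Draw fresh block matrices $\Xi_0,\dots,\Xi_K$ with $r\times n$ blocks of independent standard Gaussians, and set
\[
G_0=\Xi_0/\sqrt d,\qquad G_t=G_{t-1}+\sqrt{\delta/d}\;\Xi_t .
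\]
Child $t\in[K]$ carries $A_t=[\,I_r\ \ G_t\,]A$. The adversary visits the leaves from left to right. At a leaf, for each $c$ and each row $a$ of $A^c$, it shows $(c,a/\|a\|)$ for
\[
s=\lfloor K^{L-1}\zeta^3/\kappa^2\rfloor
\]
consecutive rounds. Nested time scales were used by \citet{blanchard24} for feasibility problems, with a different construction.

\textbf{Proof sketch.}
Split each block of $Aw$ as $(u,v)$, where $v=\last(Aw)$ holds the last $n$ coordinates. Below child $t$, the data depend on $w$ only through $u+G_tv$. Passing to the next child changes this vector by a multiple of $\Xi_{t+1}v$. To learn $v$ from the change, the learner needs $\Xi_{t+1}$, and so it must have remembered $G_t$. Otherwise $v$ stays uncertain, and the change acts as a new secret for the next subtree.

The next lemma quantifies both effects. Its proof uses conditionally independent copies of $v$. Such posterior replicas also appear in the memory bounds of \citet{openai26}.

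\begin{lemma}\label{lem:step}
Let $r\ge n$, $1\le k\le n/C$ and $0<\delta\le1$. Let $G,\Xi$ be standard Gaussian block matrices with $r\times n$ blocks, and let $G'=G+\sqrt\delta\,\Xi$. Let $v$ be a block vector with $\E\|v^c\|^2\le3n$, and let $X$ be a random variable, with $\Xi$ independent of $(v,X,G)$. Suppose that $h_-=h(v\mid X,G)$ and $I(G;X)$ are finite. Define
\[
h_+=h(v\mid X,G',\Xi v),\qquad
\eta=J\delta r+\frac{I(G;X)}k+Ck\Big(J\log(2r)+\frac{|h_-|}n\Big).
\]
\begin{itemize}
\item[(a)] We have $h_+\ge h_--\eta$.
\item[(b)] Let $B^c=[\,I_{r-n}\ \ \Gamma^c\,]$, where $\Gamma$ is independent of all the above and $\E\|\Gamma^c\|_F^2\le n$. (If $r=n$, then $B$ is empty.) Then
\[
h\big(\last(\Xi v)\mid X,G',B,B\Xi v\big)\ge h_-+\tfrac{Jn}2\log\tfrac ne+(h_--h_+)-\eta .
\]
\end{itemize}
\end{lemma}

Applying the lemma down the tree shows that an average leaf reveals $Jn$ nats that the learner does not have on arrival. Each nat costs a constant amount of regret.

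\section{The Minimax Trade-off}\label{sec:main}

Let $\cK(x,x')=e^{-\|x-x'\|^2/2}$ on $[-2,2]^D$, with the squared loss. Define
\[
\mathcal R(T,D,M)=\inf_{M\text{-bit learners}}\ \sup_{\text{sequences with decay }p}\ \sup_{\|f\|\le1}\ \E R_T(f).
\]

\begin{theorem}\label{thm:main}
Fix $p>1$. For all large $T$, all $\log^2T\le D\le T$ and all $M\ge D^2$,
\[
\zeta^{-C_p}\,\Psi\ \le\ \mathcal R(T,D,M)\ \le\ (\log T)^{C_p}\,\Psi,
\qquad
\Psi=T^{\frac1{1+p}}+\sqrt T\Big(\frac DM\Big)^{\frac{p-1}2}+\frac T{M^p}.
\]
The learner in the upper bound stores all its reused randomness within its $M$ bits.
\end{theorem}

\textbf{Proof sketch.}
For the upper bound, we apply Thm.~\ref{thm:upper} with $m\approx M/D$ and $k\approx M$. For the lower bound, we place the blocks at distant centers. Playing the centers themselves gives the first and third terms, by Lem.~\ref{lem:first}. For the second term we play the game of Thm.~\ref{thm:lower} on spheres of radius $D^{(1-p)/2}$ around the centers. At this radius, the Taylor expansion of the kernel gives decay $p$.

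\begin{corollary}\label{cor:opt}
Let $\log^2T\le D\le T$ and $M_\star=\ds\min\{D,\ds\}$. Regret $\cO(\ds\log T)$ is attainable with $\cO(M_\star\log^2T)$ bits. For fixed $0<\varepsilon<1/(1+p)$, every learner with at most $M_\star T^{-\varepsilon}$ bits has worst-case regret at least $\ds T^{\varepsilon(p-1)/4-o(1)}$.
\end{corollary}

The same tools locate the threshold for polynomial kernels, with no assumption on the spectrum.

\begin{corollary}\label{cor:poly}
Fix an integer $q\ge1$ and $\varepsilon>0$. Let $\cK(x,x')=(x\tp x')^q$ on the unit sphere of $\R^D$, with the squared loss and $D^{2q+\varepsilon}\le T\le D^{1/\varepsilon}$. Then $\cO(D^{q+1}\log^2T)$ bits suffice for regret $\cO(D^q\log T)$, while $D^{q+1-\varepsilon}$ bits force regret $T^{1/2-o(1)}$.
\end{corollary}

\section{Discussion}

\textbf{Three regimes.}
Within the range of Thm.~\ref{thm:main}, the gradient sketch is the bottleneck up to $M\approx\ds D^{-(p-1)/(p+1)}$, and the regret falls as $M^{-p}$. From there up to $M\approx\ds D$, curvature is the bottleneck, and the regret falls only as $M^{-(p-1)/2}$. Beyond that point, more memory does not improve the rate.

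\textbf{Dictionaries and new atoms.}
\citet{clv17a} suggested that a good curvature sketch might have to drop columns or create atoms. In the setting of Thm.~\ref{thm:main}, no such operation improves the worst-case expected regret of an insertion-only curvature dictionary by more than $T^{o(1)}$. They also observed that unbiased weights preserve the regret in expectation, and Alg.~\ref{alg} builds on that observation. It adds a compressed gradient sum, and a sampling scale $\mu$ that may be much larger than the regularization $\alpha$.

\textbf{Source of the difficulty.}
Our lower bounds use one fixed regression function, conditionally independent label noise, and inputs drawn independently of that function. The curvature term is therefore caused by drift in the inputs, and it needs neither adversarial labels nor an adaptive adversary.

\textbf{Limitations and open problems.}
For $M<D^2$ we obtain the threshold for optimal regret (Cor.~\ref{cor:opt}), but we do not determine the whole curve. The upper bound holds in expectation against an oblivious adversary, and its parameters are tuned to $p$ and $T$. It counts memory between rounds, and we have not optimized the time or scratch space within a round. Finally, the gap between our bounds is subpolynomial but larger than polylogarithmic.

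\appendix

\section{Preliminary results}

We use the following standard properties of sign sketches.

\begin{proposition}[\citealp{ach03,cw09}]\label{prop:sign}
Let $\Pi\in\{\pm n^{-1/2}\}^{n\times P}$ have $2n$-wise independent uniform signs, with $n\ge2$. For fixed $a,a'$, the variable $a\tp(\Pi\tp\Pi-I)a'$ has mean zero and variance at most $2\|a\|^2\|a'\|^2/n$. For a fixed subspace $V$ of dimension at most $cn$, with probability at least $1-2e^{-cn}$,
\[
|a\tp(\Pi\tp\Pi-I)a'|\le\tfrac12\|a\|\|a'\|\qquad\text{for all }a,a'\in V .
\]
\end{proposition}

Limited independence suffices because the usual proof, by moments and a net, uses only moments of $\|\Pi a\|^2$ of order at most $n$. We also need an entropy bound for a vector that lies near a known subspace.

\begin{proposition}\label{prop:ent}
Let $Z\in\R^q$, $\rho>0$ and a subspace $F$ of dimension at most $k$ be jointly random, where $k\ge1$. Suppose that $\E\|Z\|^2$ and $\E|\log\rho|$ are finite, and that $\E[\dist(Z,F)^2/\rho^2]\le q$. Then
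\[
h(Z\mid F)\le q(\hg+\E\log\rho)+Ck\big(\log(2+q+\E\|Z\|^2)+\E|\log\rho|\big).
\]
\end{proposition}

\begin{proof}
Let $a=\lceil q\log\rho\rceil$ and $\bar\rho=e^{a/q}\in[\rho,\rho e^{1/q}]$. The integer $a$ has Shannon entropy at most $\log(2e(1+\E|a|))$. Conditioning on $a$ therefore lowers $h(Z\mid F)$ by at most $2+\log(2+q)+\E|\log\rho|$.

Given $(F,a)$, consider the law under which $Z/\bar\rho$ has independent orthonormal coordinates, standard Gaussian on $F^\perp$ and standard Cauchy on $F$. Entropy is at most cross-entropy, so
\[
h(Z\mid F,a)\le q\,\E\log\bar\rho+\tfrac q2\log(2\pi)+\tfrac q2+k\,\E\log\big(\pi(1+\|Z\|^2/\rho^2)\big).
\]
To conclude, use $\log(1+\|Z\|^2/\rho^2)\le\log(1+\|Z\|^2)+2|\log\rho|$ and Jensen's inequality.
\end{proof}

Finally, write $\mathrm{kl}(a,b)$ for the relative entropy between random signs with means $a$ and $b$. Pinsker's inequality and the $\chi^2$ bound give
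\begin{equation}\label{eq:kl}
\tfrac12(a-b)^2\le\mathrm{kl}(a,b)\le(a-b)^2/(1-b^2).
\end{equation}

\section{Proofs for Section~\ref{sec:alg}}

\begin{proof}[Proof of Lem.~\ref{lem:comp}]
Let the columns of $U$ be the top $\min\{k,P\}$ orthonormal eigenvectors of $\sum_t\phi_t\phi_t\tp$. Put $\phi_t^\perp=(I-UU\tp)\phi_t$, so that $\sum_t\|\phi_t^\perp\|^2=\Lambda_k$. Let $\cE_i$ be the event that $\Pi_i$ satisfies the conclusion of Prop.~\ref{prop:sign} on $V_t=\spn(U,w,\phi_t)$ for every $t$. By the choice of $n$, the event $\cE=\cE_1\cap\cE_2$ has probability at least $1-T^{-2}$.

On $\cE$, the map $(\Pi_1,\Pi_2)$ multiplies squared norms on $V_t$ by at most $3$. The space $V_t$ contains $\phi_t$ and its residual after the top $m$ directions. This proves the claims on $\|\psi_t\|$ and on the tail.

Define
\[
e=(\Pi_2\tp\Pi_2-I)w,\qquad W=U(\Pi_1U)^+,\qquad\theta=(-W\tp e,\ \Pi_2w).
\]
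Then
\[
\epsilon_t:=\psi_t\tp\theta-\phi_t\tp w=e\tp b_t,\qquad\text{where } b_t=(I-W\Pi_1)\phi_t\in V_t .
\]
On $\cE_1$ we have $\|W\|^2\le2$ and $W\Pi_1U=U$. Hence $b_t=\phi_t^\perp-W\Pi_1\phi_t^\perp$. These two terms are orthogonal, so $\|b_t\|^2\le4\|\phi_t^\perp\|^2$. On $\cE$ it follows that $|\epsilon_t|\le1$, and thus $|\psi_t\tp\theta|\le2$. Also $\|U\tp e\|\le\frac12$, so $\|\theta\|^2\le\frac12+\frac32=2$.

Given any $\Pi_1$ satisfying $\cE_1$, the error $\epsilon_t$ has mean zero and variance at most $8\|\phi_t^\perp\|^2/n$. By Cauchy--Schwarz,
\[
|\E[\mathbf 1_\cE\epsilon_t]|=|\E[\mathbf 1_{\cE_1\setminus\cE_2}\epsilon_t]|\le3/T .
\]
On $\cE$, smoothness bounds the $t$-th loss difference by $\ell_t'(\phi_t\tp w)\epsilon_t+\frac\beta2\epsilon_t^2$. The coefficient $\ell_t'(\phi_t\tp w)$ is deterministic and lies in $[-1,1]$. Summing over $t$ finishes the proof.
\end{proof}

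\begin{proof}[Proof of Lem.~\ref{lem:dict}]
By the matrix determinant lemma, each insertion doubles $\det(I+Q_t/\mu)$. Consider
\[
Z_t=\det\Big(I+\mu^{-1}Q_t+\mu^{-1}\sum_{s>t}\psi_s\psi_s\tp\Big).
\]
A determinant is affine along rank-one updates, as in the determinant-preserving matrices of \citet{dlm20}. Here $Z_t$ is affine and nondecreasing in the coefficient of $\psi_t\psi_t\tp$, whose conditional mean is at most $g_t^2\le1$. Hence $Z_t$ is a supermartingale, and $\E2^{|\cI|}=\E Z_T\le Z_0$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
The parameters satisfy $\mu\ge4$ and $1\le\alpha\le\sigma\mu$. The vector rounded in each round has norm at most $2+2/\alpha\le4$, so it takes $\cO(n\log T)$ bits. Together with the seeds and the cap $B$, this gives the memory bound.

Write $f(x_t)=\phi_t\tp w$ with $\|w\|\le1$. Take $\theta$ and $\cE$ from Lem.~\ref{lem:comp}, and condition on sketches that satisfy $\cE$. Separating the top $m$ eigenvalues from the rest,
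\[
\log\det\Big(I+\mu^{-1}\sum_t\psi_t\psi_t\tp\Big)\le m\log(1+T)+3\Lambda_m/\mu\le Cm\log T .
\]
By Lem.~\ref{lem:dict}, the uncapped algorithm has $\E|\cI|\le Cm\log T$ and $\mathbb P(|\cI|>B)\le T^{-2}$. Regret always lies in $[-4T,4T]$. The cap and the complement of $\cE$ thus affect its expectation by $\cO(1/T)$, and it suffices to analyze the uncapped algorithm.

Let $e_t=\psi_t\tp(\theta_t-\theta)$. The vector $\theta$ is feasible for every projection, so $\|\theta_t-\theta\|_{A_{t-1}}\le\|u_t-\theta\|_{A_{t-1}}$. Expanding the update and accounting for rounding,
\[
\|u_{t+1}-\theta\|_{A_t}^2\le\|u_t-\theta\|_{A_{t-1}}^2+\|\theta_t-\theta\|_{A_t-A_{t-1}}^2-2g_te_t+g_t^2\psi_t\tp A_t^{-1}\psi_t+13T^{-2}\|A_t\| .
\]
The second term on the right has conditional mean $\sigma g_t^2e_t^2$. Since $A_t\succeq(\alpha/\mu)(Q_{t-1}+\mu I)$, the fourth term is at most $(\mu/\alpha)g_t^2\tau_t$. We also have $\E\sum_tg_t^2\tau_t=\E|\cI|$ and $\E\|A_t\|\le\alpha+3T$. Summing over $t$ and using Asm.~\ref{ass:curv},
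\[
\E\sum_t\big[\ell_t(\hat y_t)-\ell_t(\psi_t\tp\theta)\big]
\le\E\sum_t\big[g_te_t-\tfrac\sigma2g_t^2e_t^2\big]
\le C\Big(\alpha+\frac\mu\alpha\,m\log T\Big).
\]
The right side is at most $C_\sigma(m+\sqrt{\bar\Lambda})\log T$. Adding the last bound of Lem.~\ref{lem:comp} proves the theorem.
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

The data are independent of the learner's random string. We may therefore fix that string and treat the learner as deterministic.

\begin{proof}[Proof of Lem.~\ref{lem:first}]
Let $S$ be the state before any given round. By \eqref{eq:kl}, each example gives at most $1/(4J)$ nats about $w$. Hence $I(w;S)\le\min\{M,N/(4J)\}\le J/4$. The coordinates of $w$ are independent, so \eqref{eq:kl} also gives
\[
\sum_c\E\big(\E[w_c\mid S]\big)^2\le2\sum_cI(w_c;S)\le2I(w;S)\le J/2 .
\]
The average conditional variance of $w_c$ given $S$ is therefore at least $1/2$. Since $c_t$ is independent of $(w,S)$, we get $\E(\hat y_t-\pi_t)^2\ge1/(8J)$.
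\end{proof}

\begin{proof}[Proof of Lem.~\ref{lem:step}]
Let $v_1,\dots,v_k$ be conditionally independent draws from the law of $v$ given $(X,G)$, with $\Xi$ independent of $(v_{1:k},X,G)$. In each block, let
\[
F_i^c=\spn(v_1^c,\dots,v_{i-1}^c),\qquad\rho_i^c=\dist(v_i^c,F_i^c).
\]
Put $\ell_i=\sum_c\E\log\rho_i^c$ and $\eta'=Ck(J\log(2r)+|h_-|/n)$.

\textbf{Step 1: Size of the residuals.}
We have $h_-\le\sum_ch(v_i^c\mid F_i^c)$. Apply Prop.~\ref{prop:ent} to each summand with scale $s_c=\max\{\rho_i^c/\sqrt n,\epsilon\}$, where $0<\epsilon\le1$. Using $\log x\le x^2-|\log x|$, $\E s_c^2\le4$ and $k\le n/C$, we obtain
\[
\sum_c\E|\log s_c|\le C\big(J\log(2r)+|h_-|/n\big).
\]
Letting $\epsilon\to0$ shows that $\rho_i^c>0$ almost surely, and that $\sum_c\E|\log\rho_i^c|$ obeys a bound of the same form. In every later use of Prop.~\ref{prop:ent}, the error terms therefore sum over the blocks to at most $\eta'$. In particular,
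\begin{equation}\label{eq:s1}
h_-\le Jn\hg+n\ell_i-\tfrac{Jn}2\log n+\eta' .
\end{equation}

\textbf{Step 2: Joint entropy of the replicas.}
Let $e_1^c,\dots,e_k^c$ be the Gram--Schmidt orthonormalization of $v_1^c,\dots,v_k^c$. Set $\xi_i=\Xi e_i$ and $Y=(X,G')$. The block matrix
\[
\Omega=(\Xi-\sqrt\delta\,G)/\sqrt{1+\delta}
\]
is standard Gaussian and independent of $G'$, and
\[
\Xi=\frac{\sqrt\delta}{1+\delta}\,G'+\frac{\Omega}{\sqrt{1+\delta}} .
\]
Given $G'$, the variables $\Omega$ and $G$ determine each other. The mean relative entropy of the law of $\Omega$ given $(Y,v_{1:k})$ from the standard Gaussian is therefore
\[
\iota:=I(G;X\mid G')+I(G;v_{1:k}\mid Y)\le I(G;X)+h(v_{1:k}\mid Y)-kh_- .
\]
Here we used the Markov chain $X-G-G'$ and the identity $h(v_{1:k}\mid Y,G)=kh_-$.

By data processing, the corresponding relative entropy of $(\Omega e_i)_{i\le k}$ is at most $\iota$. Since $\Xi$ is independent of $(G,e_i)$, we also have $\E\|\Omega^ce_i^c\|^2\ge r/(1+\delta)$. Writing entropy as cross-entropy minus relative entropy gives
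\[
h(\xi_{1:k}\mid Y,v_{1:k})\ge\frac{Jrk}2\Big(\log(2\pi)+\frac1{1+\delta}-\log(1+\delta)\Big)-\iota\ge Jrk(\hg-\delta)-\iota .
\]
Hence $h(v_{1:k},\xi_{1:k}\mid Y)\ge k(h_-+Jr\hg-\eta'')$, where $\eta''=J\delta r+I(G;X)/k$. By the chain rule, there is an $i\le k$ such that, with $R=(v_j,\xi_j)_{j<i}$,
\[
h(v_i,\xi_i\mid Y,R)\ge h_-+Jr\hg-\eta'' .
\]
Given $(v_i,R)$, the vector $\Xi^cv_i^c$ is a known translate of $\rho_i^c\xi_i^c$. Changing variables,
\begin{equation}\label{eq:s2}
h(v_i,\Xi v_i\mid Y,R)\ge h_-+Jr\hg+r\ell_i-\eta'' .
\end{equation}
All entropies in this proof are bounded above through second moments. Every term in our decompositions of these joint entropies is therefore finite.

\textbf{Step 3: Separating the two components.}
The variable $R$ determines the subspace $\Xi^cF_i^c$. The vector $\Xi^cv_i^c$ lies within distance $\rho_i^c\|\xi_i^c\|$ of it, and $\E\|\xi_i^c\|^2=r$. By Prop.~\ref{prop:ent},
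\begin{equation}\label{eq:s3}
h(\Xi v_i\mid Y,R)\le Jr\hg+r\ell_i+\eta' .
\end{equation}
The tuples $(v_i,X,G,\Xi)$ and $(v,X,G,\Xi)$ have the same law, so $h_+\ge h(v_i\mid Y,R,\Xi v_i)$. Subtracting \eqref{eq:s3} from \eqref{eq:s2} proves (a). The same inequality for $h_+$ and \eqref{eq:s2} also give
\begin{equation}\label{eq:s4}
h(\Xi v_i\mid Y,R,B)\ge Jr\hg+r\ell_i+h_--h_+-\eta'' .
\end{equation}

Write $B^c=(B^c(B^c)\tp)^{1/2}O^c$, where $O^c$ has orthonormal rows. We have
\[
\E\log\det\big(B^c(B^c)\tp\big)\le\E\|\Gamma^c\|_F^2\le n .
\]
Applying the argument for \eqref{eq:s3} to $O^c\Xi^cv_i^c$ yields
\begin{equation}\label{eq:s5}
h(B\Xi v_i\mid Y,R,B)\le\tfrac{Jn}2+J(r-n)\hg+(r-n)\ell_i+\eta' .
\end{equation}
The map $z\mapsto(Bz,\last z)$ has determinant one. Subtracting \eqref{eq:s5} from \eqref{eq:s4} thus gives
\[
h\big(\last(\Xi v_i)\mid Y,R,B,B\Xi v_i\big)\ge Jn\hg+n\ell_i-\tfrac{Jn}2+h_--h_+-\eta'-\eta'' .
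\]
Removing $R$ from the conditioning and using \eqref{eq:s1} proves (b), with $\eta=\eta''+2\eta'$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:lower}]
The hypotheses imply $D\le T$ and $L\le\sqrt{\log T/\log\log T}$, and hence $L^{2L}\le\zeta$. The construction uses $K^{L-1}Jns\le N$ rounds, and $|\pi_t|\le\kappa\sqrt d\le\frac12$.

We record two properties of the matrices in the tree. First, at level $j$ each block has the form $[\,I_{jn}\ \ *\,]$. Second, the entries of $G_t$ are independent and centered, with variance at most $2/d$. Each level therefore multiplies the largest expected squared row norm by at most $1+2/L$. Consequently, every row $a$ satisfies $\E\|a\|^2\le e^2$. Every coordinate of every $Aw$ then has second moment at most $3$, and entropy at most $2$.

\textbf{Step 1: A potential.}
Fix an internal node, and write $Aw=(u,v)$ and $z_t=u+G_tv$. Let $S_0$ be the learner's state on entering the node, and let $S_t$ be its state after the subtree of child $t$. Define
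\[
h_t=h(v\mid A,S_t,G_t,z_t),\qquad\Delta_t=2-\frac{h_t}{Jn}\ge0 .
\]
We call $\Delta_0$ the \emph{deficiency} of the node. At a leaf, $u$, $G_0$ and $z_0$ are empty, and the deficiency is $2-h(Aw\mid A,S_0)/(Jn)$. At the root, $h_0=h(w)-h(z_0\mid G_0)\ge-2Jd$, so the deficiency is at most $2+2L$.

\textbf{Step 2: One move of the walk.}
Fix $0\le t<K$ and put $X=(A,S_t,z_t)$. By the first property, $h(z_t\mid A,G_t)\ge Jr\log2$. By the second, $h(z_t)\le2Jr$. Since $G_t$ is independent of $A$,
\[
I(G_t;X)\le I(G_t;z_t\mid A)+M\le2Jd+M\le3JD^2/\zeta^3 .
\]
Apply Lem.~\ref{lem:step} with
\[
G=G_t\sqrt{d/(1+t\delta)},\qquad\Xi=\Xi_{t+1},\qquad k=\lfloor n/(K\log^2T)\rfloor,
\]
and with $\delta/(1+t\delta)$ in place of $\delta$. Then $G'$ is a fixed multiple of $G_{t+1}$, and $h_-=h_t$, which is finite by induction. The first two terms of $\eta$ are each at most $Jn/K$. For the second, this follows from $n\ge D/(2L)$ and $24L^2K^2\log^2T\le\zeta^3$. The lemma's error therefore satisfies
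\[
\frac{\eta}{Jn}\le\eta_t:=\frac1K\Big(3+\frac{\Delta_t}{\log T}\Big).
\]

We have $z_{t+1}=z_t+\sqrt{\delta/d}\,\Xi v$, so $(X,G',\Xi v)$ determines $(A,S_t,G_{t+1},z_{t+1})$. The state $S_{t+1}$ is a function of the latter tuple and of fresh randomness. Hence $h_{t+1}\ge h_+$, and part (a) gives $\Delta_{t+1}\le\Delta_t+\eta_t$. Iterating,
\begin{equation}\label{eq:max}
\max_{t\le K}\Delta_t\le(1+2/\log T)\Delta_0+6 .
\end{equation}

Next apply part (b), taking for $\Gamma$ the matrix $G_0$ of child $t+1$. That child's deficiency is defined by the entropy of $\last(z_{t+1})$ given $(A_{t+1},S_t,B,Bz_{t+1})$. This tuple is determined by $(X,G',B,B\Xi v)$. After accounting for the scale $\sqrt{\delta/d}$, the child's deficiency is at most
\[
\Delta_t+\lambda+(\Delta_t-\Delta_{t+1})+\eta_t,
\qquad\lambda:=\tfrac12\log\frac{ed}{\delta n}=\tfrac12\log(eKL^2).
\]

\textbf{Step 3: Descending the tree.}
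Average the last bound over $t$. The differences telescope to at most $\Delta_0/K$. By \eqref{eq:max}, the mean deficiency of the children is at most
\[
(1+C/\log T)\Delta_0+\lambda+C .
\]
Since $L\le\log T$ and $L\lambda=\cO(\log T)$, iterating over $L-1$ levels shows that the mean deficiency of the leaves is at most $(L-1)\lambda+CL$. Using $L^{2L}\le\zeta$, we obtain
\begin{equation}\label{eq:leaf}
\frac1{K^{L-1}}\sum_{\text{leaves}}h(Aw\mid A,S_0)\ge-\frac{Jn}2\log\big(K^{L-1}\zeta^2\big).
\end{equation}

\textbf{Step 4: From entropy to regret.}
Fix a leaf, and let $\mathbf y$ be its labels. For each row $a$ of $A^c$, multiply the mean of the corresponding $s$ labels by $\|a\|/\kappa$. This estimates $a\tp w^c$ with mean squared error at most $e^2/(\kappa^2s)$. Therefore
\[
h(Aw\mid A,S_0,\mathbf y)\le\frac{Jn}2\log\frac{2\pi e^3}{\kappa^2s}.
\]
By \eqref{eq:leaf} and the choice of $s$, the average over the leaves of $I(Aw;\mathbf y\mid A,S_0)$ is at least $Jn$.

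Within a leaf, $\hat y_t$ is a function of $A$, $S_0$ and the earlier labels of that leaf. Let $\bar y_t$ be its projection on $[-\frac12,\frac12]$. The chain rule and \eqref{eq:kl} give
\[
I(Aw;\mathbf y\mid A,S_0)\le\sum_t\E\,\mathrm{kl}(\pi_t,\bar y_t)\le\tfrac43\sum_t\E(\hat y_t-\pi_t)^2 ,
\]
where the sums run over the rounds of the leaf. By the maximality of $L$, the total expected regret is at least
\[
\tfrac34JnK^{L-1}\ge\frac{3JD}{8LK}\sqrt{\frac{N\kappa^2}{\zeta^3JD}}\ge\zeta^{-3}\sqrt{N\kappa^2JD}.\qedhere
\]
\end{proof}

\section{Proofs for Section~\ref{sec:main}}

\begin{proof}[Proof of Thm.~\ref{thm:main}]
\textbf{Step 1: Finite features.}
Round each input to Euclidean accuracy $T^{-10}$, which takes $\cO(D\log T)$ bits. Use the Fourier features of \citet{rr07},
\[
T^{-8}\big(\cos\omega_i\tp x,\ \sin\omega_i\tp x\big)_{i\le T^{16}} .
\]
Draw the $\omega_i$ pairwise independently from a discretization of $N(0,I_D)$ with mean error at most $T^{-10}$. They can be generated from a seed of $\cO(D\log T)$ bits.

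The features have unit norm, and their Gram matrix satisfies $\E|\widetilde\bK_{st}-\bK_{st}|\le T^{-7}$. With probability at least $1-T^{-2}$, the trace norm of $\widetilde\bK-\bK$ is thus at most $T^{-3}$. By the inequality of \citet{ps70}, this trace norm bounds $\|\widetilde\bK^{1/2}-\bK^{1/2}\|_F^2$.

Now $\sqrt{\Lambda_m}$ is the Frobenius distance from $\bK^{1/2}$ to the matrices of rank at most $m$. Also, the prediction vectors of the unit ball are exactly the vectors $\bK^{1/2}a$ with $\|a\|\le1$. The new tails are therefore at most $2\Lambda_m+1$, and the best comparator's loss changes by $\cO(1)$. The failure event contributes $\cO(1/T)$ to the expected regret.

\textbf{Step 2: The upper bound.}
The squared loss divided by $6$ satisfies our assumptions with $\sigma=\beta=\frac13$. Run Alg.~\ref{alg} with
\[
m=\min\Big\{\lceil\ds\rceil,\Big\lfloor\frac{cM}{D\log^2T}\Big\rfloor\Big\},\qquad
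k=\min\Big\{T,\Big\lfloor\frac{cM}{\log^2T}\Big\rfloor\Big\},\qquad
\bar\Lambda=2Tm^{1-p}+1 .
\]
If $m\ge1$, the algorithm fits in $M$ bits for small $c$, and Thm.~\ref{thm:upper} gives the claim. If $m=0$, then $M\ge D^2$ forces $M\le C\log^4T$. In that case, predicting $0$ has regret at most $T\le M^p\Psi$, which suffices.

\textbf{Step 3: Distant centers.}
A uniform random choice and Hoeffding's inequality give points $o_0,\dots,o_T\in\{\pm1\}^D$ at mutual distance at least $\sqrt D\ge\log T$. Between the unit balls around different centers, $\cK$ and its first two derivatives are $T^{-\omega(1)}$. All cross terms below therefore change squared norms and total losses by $o(1)$.

In both constructions we fill the unused rounds with the example $(o_0,0)$, which lowers the regret by at most $o(1)$. A lower bound on average over our random sequences and comparators implies the same bound for some fixed sequence and comparator.

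\textbf{Step 4: The first and third terms.}
Let $J=\lceil4\min\{M,\ds\}\rceil$ and $N=\lfloor TJ^{1-p}\rfloor$. Play the game of Lem.~\ref{lem:first} with $x_t=o_{c_t}$ and
\[
f=\frac1{2\sqrt J}\sum_cw_c\,\cK(o_c,\cdot),
\]
so that $\|f\|\le1$. Projecting out $\varphi(o_0)$ shows that $\Lambda_m\le N$ for $1\le m\le J$, and $\Lambda_m=0$ for $m>J$. The sequence thus has decay $p$.

If $M\le\ds$ then $M\le J/4$. Otherwise $N/(4J)\le TJ^{-p}\le\ds\le J/4$. In both cases Lem.~\ref{lem:first} applies, and
\[
\mathcal R\ge N/(8J)\ge c_p\max\{TM^{-p},\ds\}.
\]

\textbf{Step 5: The second term.}
We always have $\sqrt{TM^{1-p}}\le\max\{TM^{-p},\ds\}$, so Step 4 settles the case $D<\zeta^3$. Otherwise, set
\[
J=\lceil\zeta^3M/D^2\rceil,\qquad V=\sqrt{T(2JD)^{1-p}} .
\]
Since $M\ge D^2$, we have $JD\le2\zeta^3M/D$. It therefore suffices to show $\mathcal R\ge\zeta^{-C_p}V$. If $V<\zeta^2JD$, then $V\le\zeta^2\min\{V,JD\}\le\zeta^2\ds$, and Step 4 applies again. So assume $V\ge\zeta^2JD$, and put
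\[
\rho^2=D^{1-p},\qquad N=\lfloor T(2J)^{1-p}\rfloor,\qquad\kappa=\frac{\rho\,e^{-\rho^2/2}}{2\sqrt{JD}} .
\]
Then $N\kappa^2JD\ge V^2/(8e)$, and the hypotheses of Thm.~\ref{thm:lower} hold. Play its game with $x_t=o_{c_t}+\rho a_t$ and
\[
f(x)=\frac1{2\sqrt{JD}}\sum_c(x-o_c)\tp w^c\;e^{-\|x-o_c\|^2/2}.
\]
The $c$-th summand is a directional derivative of $\varphi$ at $o_c$, with RKHS norm $\|w^c\|$. Hence $\|f\|^2\le\frac14+o(1)$ and $|f(x_t)-\pi_t|\le T^{-\omega(1)}$. The expected regret is therefore at least $c\zeta^{-3}V$.

It remains to check the decay. In coordinates centered at $o_c$, the feature vector of $o_c+x$ is $e^{-\|x\|^2/2}(x^{\otimes i}/\sqrt{i!})_{i\ge0}$. When $\|x\|=\rho$, its components of degree at least $q$ have squared norm at most $\rho^{2q}$. For $q\ge1$, the components of degree less than $q$ at all $J$ centers, together with $\varphi(o_0)$, span at most $2JD^{q-1}$ dimensions. Therefore
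\[
\Lambda_m\le N\rho^{2q}\le T(2JD^q)^{1-p}\le Tm^{1-p}
\qquad\text{for }2JD^{q-1}\le m\le2JD^q .
\]
For $1\le m\le2J$ we have $\Lambda_m\le N\le Tm^{1-p}$. Every realization thus has decay $p$.
\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:opt}]
For the upper bound, use the features of Step 1 above with $m=k=\lceil\ds\rceil$. This settles the case $D\le\ds$.

If $D>\ds$, take the Fourier seed from the read-only string. Round each $\psi_t$ towards zero, with error at most $T^{-2}$, before using it. Store these vectors in $\cI$ instead of the points, at $\cO(\ds\log T)$ bits each. The proof of Thm.~\ref{thm:upper} then applies with the comparator $(1-T^{-2})\theta$. This comparator remains feasible, its predictions move by $\cO(T^{-2})$, and the rank-$m$ tail is at most $6\bar\Lambda+1$.

For the lower bound, we may assume $M=\lfloor M_\star T^{-\varepsilon}\rfloor$. Restrict the inputs to $D'=\min\{D,\lfloor\sqrt M\rfloor\}$ coordinates. Then $M/D'\le2\ds T^{-\varepsilon/2}$, and the second term of Thm.~\ref{thm:main} gives the claim.
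\end{proof}

\begin{proof}[Proof of Cor.~\ref{cor:poly}]
For the upper bound, round the inputs towards zero with error at most $1/T$. Apply Thm.~\ref{thm:upper} to the features $x^{\otimes q}$, with $m=k=D^q$ and $\bar\Lambda=0$.

For the lower bound, let $D'=\lfloor D/2\rfloor$, and index the blocks by the $J=\binom{D'}{q-1}$ subsets $c\subset[D']$ of size $q-1$. Play the game of Thm.~\ref{thm:lower} in dimension $D'$, with $N=T$ and $\kappa=q^{-q/2}/(2\sqrt{JD'})$. Present $x_t=(\mathbf 1_{c_t},a_t)/\sqrt q$, padded with a zero if $D$ is odd. The polynomial
\[
f(x',x'')=\frac1{2\sqrt{JD'}}\sum_c\Big(\prod_{i\in c}x_i'\Big)(w^c)\tp x''
\]
has RKHS norm at most $\frac12$ and satisfies $f(x_t)=\pi_t$. Since $\zeta=D^{o(1)}$, the hypotheses of Thm.~\ref{thm:lower} hold, and the regret is at least $c_q\zeta^{-3}\sqrt T$.
\end{proof}

\end{document}
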